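# The noise-free limit of image registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-pixel registration makes systematic errors even on noiseless images, and it has been unclear whether the algorithms or the problem itself is to blame. The usual Cramér–Rao bounds cannot decide, because they vanish with the noise. We determine how precisely noiseless, non-periodic frames of side $N$ fix their own shifts when the underlying image has bandwidth $B$. For two frames in any dimension the best possible error is $\tan^{2N}(B/8)$, up to powers of $N$, for every $B$ below twice the Nyquist frequency. Below this scale different shifts produce identical data, and Super Registration with a band-limited image model reaches it. For $L$ frames of a one-dimensional signal we find the exact exponent for every $B$ below $L$ times the Nyquist frequency. The limit is then set by a sinusoidal distortion of the shifts with a period of one pixel, and we also find the exponent of each higher harmonic.

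## I. Introduction

To register two images is to infer the shift between them without knowing the scene that they both record. In strain measurement and microscopy the shift is wanted to a small fraction of a pixel. As the noise is reduced, the errors of practical methods stop decreasing. What remains is a bias, which typically oscillates with the fractional part of the shift [1], [2].

Clement, Bierbaum and Sethna [1] describe two explanations from the literature: that the bias comes from interpolation [2], and that it is inherent in the problem [3]. They argue that the bias of Fourier interpolation comes from the image edges, and they reduce it by shifting a fitted image model instead of the data. They call this Super Registration (SR). Their work raises a question: *if the noise is removed and the best possible method is used, how much error do the edges still force?*

The standard bounds do not answer this. They assume a known image [3], a finite-dimensional one [4], or negligible signal outside the frame [5]. They all predict zero error at zero noise, and [5] finds that extra frames do not help when the noise is small. Aliased frames have been registered using their alias-free frequencies and using finite-dimensional models [6]. Blu, Moulin and Gilliam [7] showed with Padé approximants that filtering both frames doubles the order of accuracy, but this does not limit what other methods can do. The closest sharp results concern known, equally spaced sample positions. They include Dolph's Chebyshev weights [8], Slepian's smallest eigenvalue of the prolate matrix [9] (see also [10]), and recent rates for recovering band-limited functions from finitely many samples [11].

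Here we answer the question at the exponential scale. We first study the combinations of pixels that nearly cancel on every band-limited image. We use them to construct shifts that no method can distinguish, and then to prove that SR separates the others. For two frames the exponent turns out to be Slepian's exponent for a half-pixel grid, whatever the fractional shift. With more frames a different exponent can take over, set by a distortion of the coordinates that has the period of the pixel grid.

## II. Finite frames of a band-limited image

We measure $L\ge2$ frames of an image $I$ on $\mathbb R^d$:

$$y_{l,j}=I(j+\Delta_l)+\sigma\xi_{l,j},\qquad 0\le l<L,\quad j\in\{0,\dots,N-1\}^d. \tag{1}$$

Here $\Delta_0=0$, the $\xi_{l,j}$ are independent standard normal variables, and $\sigma\ge0$ may depend on $N$. There are $n=LN^d$ measurements.

The image is a centered stationary Gaussian field, independent of the noise, with covariance $\int_{\mathcal B}S(k)e^{ik\cdot x}dk$. The band is $\mathcal B=[-B,B]^d$, and on it the spectrum $S$ lies between two positive constants. The Nyquist frequency is $\pi$, so the frames are aliased when $B>\pi$.

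Frames that differ by whole pixels repeat each other, and we stay away from that case. Fix a small $\rho>0$. The shifts $\Delta=(\Delta_l)$ range over the compact set $\Theta$ on which every coordinate of $\Delta_l-\Delta_{l'}$, for $l\ne l'$, has modulus at most $1/\rho$ and distance at least $\rho$ from the integers. We write $\Delta^*$ for the true shifts.

Constants $c,C>0$ depend only on $B,L,d,\rho$, the bounds on $S$, and numbers declared fixed. We write $a\lesssim b$ if $a\le N^Cb$ for all large $N$, uniformly in everything else. In particular, $a\gtrsim1$ means $a\ge N^{-C}$.

For $0<B<L\pi$, all our exponents come from the function

$$G(k)=L\,\operatorname{arccosh}\frac{\sin(k/2L)}{\sin(B/2L)},\qquad B\le k\le L\pi. \tag{2}$$

We extend $G$ to be zero on $[0,B]$, constant beyond $L\pi$, and even. On $(B,L\pi)$ its derivative

$$G'(k)=\frac{\cos(k/2L)}{2\sqrt{\sin^2(k/2L)-\sin^2(B/2L)}}$$

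is positive and decreases strictly to zero. Hence $G$ is concave on $[B,\infty)$. Put

$$\gamma=G(L\pi)=L\log\cot\frac B{4L},\qquad \gamma_m=G(B+2\pi m),\qquad \tau=\sigma+e^{-N\gamma}.$$

### A. Super Registration with a band-limited model

Our model images are the real functions $\int_{\mathcal B}f(k)e^{ik\cdot x}dk$ with $f\in L^2(\mathcal B)$. Write $\|\cdot\|$ for the norm of $L^2(\mathcal B)$, and let $A_\Delta f\in\mathbb R^n$ be the noiseless frames of the model. The SR estimate $\hat\Delta$ is a minimizer over $\Theta$ of

$$Q_\Delta=\min_f\left(\|f\|^2+\tau^{-2}|y-A_\Delta f|^2\right)=y^T(A_\Delta A_\Delta^*+\tau^2)^{-1}y. \tag{3}$$

The matrix $A_\Delta A^*_\Delta$ is a sinc kernel evaluated at the sample points. The estimate uses $B$ and $\sigma$, but not $S$.

To a vector of pixel weights $w$ we associate its *response*

$$R^w_\Delta(k)=\sum_{l,j}w_{l,j}e^{ik\cdot(j+\Delta_l)}=\sum_le^{ik\cdot\Delta_l}W_l(k),$$

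where each $W_l$ is $2\pi$-periodic. For real $w$ we have $A^*_\Delta w=\overline{R^w_\Delta}$, and therefore

$$\operatorname{Var}_\Delta(w\cdot y)=\int_{\mathcal B}S|R^w_\Delta|^2+\sigma^2|w|^2, \tag{4}$$

$$Q_\Delta=\max_{w\neq0}\frac{(w\cdot y)^2}{\|w\|_\Delta^2},\qquad \|w\|^2_\Delta:=\|R^w_\Delta\|^2+\tau^2|w|^2. \tag{5}$$

Changing the shifts changes only the phases in the response, so

$$\|R^w_{\Delta'}-R^w_\Delta\|\le C|\Delta'-\Delta|\sum_{l\ge1}\|W_l\|\le C|\Delta'-\Delta|\,|w|. \tag{6}$$

### B. The limiting precision

Call $\Delta$ and $\Delta'$, which may depend on $N$, *indistinguishable* if the total variation distance between their data distributions tends to zero. Any estimator, even one that knows $S$, then errs by at least $|\Delta-\Delta'|/2$ with probability at least $1/2-o(1)$ under one of the two.

**Theorem 1 (two frames).** *Let $L=2$, $d\ge1$ and $0<B<2\pi$, so that*

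$$\tau=\sigma+\tan^{2N}(B/8).$$

*There is a constant $C$ with the following properties.*

*(a) $|\hat\Delta-\Delta^*|\le N^C\tau$ with probability tending to one, uniformly in $\Delta^*\in\Theta$.*

*(b) Any $\Delta,\Delta'\in\Theta$ with $|\Delta-\Delta'|\le N^{-C}\tau$ are indistinguishable.*

With more frames, different combinations of the shifts have different precisions. A *warp* of degree $m$ is a real function $u(x)=\sum_{|r|\le m}u_re^{2\pi irx}$.

**Theorem 2 (many frames).** *Let $d=1$, $L\ge2$, $0<B<L\pi$, $\sigma\le e^{-N\gamma}$ and $1\le m\le L/2$.*

*(a) Fix $\varepsilon>0$. With probability tending to one, uniformly in $\Delta^*\in\Theta$, there is a warp $u$ of degree $m-1$ such that*

$$\max_l|\Delta_l^*-\hat\Delta_l-u(\hat\Delta_l)|\le e^{-N(\gamma_m-\varepsilon)}.$$

*(b) Let $u$ be a warp of degree $m$ with $u(0)=0$ and $\sum|u_r|\le1$. For a suitable constant $C$, any $\Delta\in\Theta$ is indistinguishable from*

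$$\Delta'_l=\Delta_l+t\,u(\Delta_l),\qquad |t|\le N^{-C}e^{-N\gamma_m}.$$

For $m=1$ the warp in (a) is a constant, which $\Delta_0=0$ forces to be small, and in (b) we may take $u=\sin^2\pi x$. The best possible error in the shifts is therefore

$$e^{-N\gamma_1+o(N)},\qquad \gamma_1=L\operatorname{arccosh}\frac{\sin\min\{\pi/2,\ (B+2\pi)/2L\}}{\sin(B/2L)}. \tag{7}$$

The exponents of the higher harmonics are also sharp, as we check in Section V-C. When $B<(L-2)\pi$, the exponent $\gamma_1$ is strictly smaller than the prolate-matrix exponent $\gamma$.

The table shows $\gamma_1/\log10$, the asymptotic number of decimal digits gained for each added pixel of frame length.

| | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|
| $B=\pi/2$ (oversampled) | 1.40 | 2.59 | 3.70 |
| $B=\pi$ (Nyquist) | 0.77 | 1.72 | 2.66 |
| $B=3\pi/2$ (aliased) | 0.35 | 1.15 | 2.03 |

The obstruction does not depend on the image being random.

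**Theorem 3 (identical data).** *Let $\sigma=0$, and let $\Delta,\Delta'$ be as in part (b) of either theorem, with $N$ large. For every model image $f$ there is a model image $f'$ with $\|f'-f\|\le\|f\|/n$ and $A_\Delta f'=A_{\Delta'}f$.*

Every algorithm returns the same answer for these two scenes, so it is biased on at least one of them.

## III. Near-cancellations among the pixels

How can noiseless data rule out a trial shift when the image is unknown? By Eq. (4), weights whose response is tiny on the band must nearly cancel on the data if that shift is correct. We will see that a wrong shift brings in the response at the frequencies $k+2\pi m$. We therefore need to know how large a response can be outside the band when it is small inside.

Throughout this section $d=1$, and $M(K)=\max_{|k|\le K}|R(k)|$.

### A. Moving the sample points

Our sample points are unevenly spaced. The first lemma moves them to a uniform grid at only polynomial cost. Exchanging exponents through a Volterra operator is a classical device in nonharmonic Fourier analysis [12]. We use it to exchange all $n$ at once.

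**Lemma 1.** *Fix $A,\rho,K_0>0$. Let $(x_a)$ and $(\tilde x_a)$ each consist of $n\ge2$ real points separated by at least $\rho$, with $|x_a-\tilde x_a|\le A$. There is a linear bijection*

$$R=\sum w_ae^{ikx_a}\ \longmapsto\ \tilde R=\sum\tilde w_ae^{ik\tilde x_a}$$

*that preserves real coefficients. For every $K\le K_0$, it and its inverse have norm at most $n^C$ in both $L^2(-K,K)$ and $L^\infty(-K,K)$.*

*Proof.* The Laplace transform of $R$ is a polynomial of degree less than $n$ divided by $\omega(s)=\prod(s-ix_a)$, and every such polynomial occurs. Define $\tilde R$ by keeping the numerator and replacing $\omega$ with $\tilde\omega(s)=\prod(s-i\tilde x_a)$. Partial fractions give

$$\frac{\omega(s)}{\tilde\omega(s)}=1+\sum_a\frac{ir_a}{s-i\tilde x_a},\qquad r_a=(\tilde x_a-x_a)\prod_{b\ne a}\frac{\tilde x_a-x_b}{\tilde x_a-\tilde x_b}.$$

The $r_a$ are real, and

$$|r_a|\le A\exp\sum_{b\ne a}\frac A{|\tilde x_a-\tilde x_b|}\le A(en)^{2A/\rho}.$$

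By the convolution theorem,

$$\tilde R(k)=R(k)+i\int_0^k\sum_ar_ae^{i\tilde x_a(k-k')}R(k')\,dk'.$$

Both sides are entire, so this also holds for $k<0$. For $|k|\le K$ the formula uses $R$ only on $[-K,K]$, and its kernel is at most $n^C$. This gives the norm bounds. The formula also preserves the symmetry $R(-k)=\overline{R(k)}$, which characterizes real coefficients. The inverse map is the same construction with the two sets exchanged. ∎

### B. Growth outside the band

**Lemma 2.** *Let $\Delta\in\Theta$ and write $R=R^w_\Delta$.*

*(i) For all complex $w$ and all real $k$,*

$$|R(k)|\lesssim e^{NG(k)}\|R\|,\qquad |w|\lesssim e^{N\gamma}\|R\|.$$

*(ii) There is a real $w$ with $\|R\|=1$ and the following property. For fixed $\eta>0$ and any $K\in[B+\eta,L\pi]$, we have $|R|\gtrsim e^{NG(K)}$ on a subset of $[K-\eta,K]$ of measure $\gtrsim1$, and on its reflection.*

*Proof.* First consider sums on the uniform grid $a/L$, $0\le a<n$. Then $|R(k)|^2+|R(-k)|^2$ is a nonnegative polynomial $\Pi$ of degree less than $2n$ in $v=\sin(k/2L)$.

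We use two classical inequalities [13]. Markov's inequality says that $\max|\Pi'|\le(2n)^2s^{-1}\max\Pi$ on $[-s,s]$. Thus $\Pi$ is at least half its maximum on an interval of length $s/8n^2$. Chebyshev's inequality says that $\Pi(v)\le T_{2n}(v/s)\max_{[-s,s]}\Pi$ for $v\ge s$, and $T_{2n}(x)\le e^{2n\operatorname{arccosh}x}$ for $x\ge1$. Taking $s=\sin(K/2L)$ in the first and $s=\sin(B/2L)$ in the second gives

$$M(K)\lesssim\|R\|_{L^2(-K,K)},\qquad M(K)\lesssim e^{NG(K)}M(B) \tag{8}$$

for $B\le K\le L\pi$. Pairing $j+\Delta_l$ with $j+l/L$ in Lemma 1 transfers Eq. (8) to our sample points. This proves the first bound in (i) for $|k|\le L\pi$.

Now put $z_l=e^{2\pi i\Delta_l}$. Then

$$R(k+2\pi m)=\sum_lz_l^m\,e^{ik\Delta_l}W_l(k). \tag{9}$$

For $L$ consecutive values of $m$ this is a Vandermonde system, and its inverse is bounded on $\Theta$. For any $k$ we can choose these values so that $|k+2\pi m|\le L\pi$. Hence $\sup|W_l|\le CM(L\pi)$. It follows that both $|w|$ and $\sup_{\mathbb R}|R|$ are at most $CM(L\pi)$, which completes (i).

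For (ii), start on the uniform grid with Dolph's response [8],

$$i^{\,n-1}e^{i(n-1)k/2L}\,T_{n-1}\!\left(\frac{\sin(k/2L)}{\sin(B/2L)}\right).$$

It has real coefficients. Its modulus is at most one on the band and at least $ce^{NG(K)}$ at every $K\in[B,L\pi]$. Transfer it by Lemma 1 and normalize so that $\|R\|=1$. By Eq. (8),

$$\|R\|_{L^2(-K,K)}\gtrsim e^{NG(K)}.$$

Since $G(K)-G(K-\eta)\ge c$, part (i) shows that $|k|\le K-\eta$ contributes an exponentially small fraction of this norm. As $|R|$ is even, $\int_{K-\eta}^K|R|^2\gtrsim e^{2NG(K)}$. On that interval (i) also gives $|R|\lesssim e^{NG(K)}$. These two bounds imply the claim. ∎

### C. Comparison with interpolation and polynomial models

For two frames, Lemma 2 shows that the smallest value of $\|R\|/|w|$ is $\tan^{2N}(B/8)$, up to powers of $N$. The two approaches compared in [1] leave larger residuals at the true shift. The comparison below concerns these residuals, not the errors of particular estimators, and it is not used later.

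Suppose first that $B<\pi$ and that a pixel of one frame is interpolated from the other frame. The response of the residual satisfies $|R(\pi)-R(-\pi)|=|z_1-1|\ge c$. Its $N+1$ sample points lie within a bounded distance of a unit grid, so the proof of Eq. (8) applies with $L=1$. The root-mean-square residual is therefore $\gtrsim\tan^N(B/4)$, for every interpolation kernel.

Suppose next that both frames are fitted by a polynomial of degree $2N-2$, the highest degree that does not fit all data. The misfit is $|w\cdot y|/|w|$, where $w$ is the divided difference on the sample points. The Laplace transform of its response has a constant numerator, so Lemma 1 maps that response to a multiple of $(e^{ik/2}-1)^{2N-1}$. Up to powers of $N$, $|w|$ equals $M(2\pi)$, so the root-mean-square misfit equals $\sin^{2N}(B/4)$. At the Nyquist frequency this is $2^{-N}$, against the optimal $(\sqrt2-1)^{2N}\approx0.17^N$.

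## IV. Shifts that no method can distinguish

All of our lower bounds follow from one criterion.

**Lemma 3.** *Suppose that $\Delta\in\Theta$ and that, for all real $w$,*

$$\|R^w_{\Delta'}-R^w_\Delta\|\le n^{-1}\left(\|R^w_\Delta\|+\sigma|w|\right). \tag{10}$$

*Then $\Delta$ and $\Delta'$ are indistinguishable. If $\sigma=0$, the conclusion of Theorem 3 also holds.*

*Proof.* The sample points of $\Delta$ are distinct, so $A^*_\Delta$ is injective and the data covariance $\Sigma_\Delta$ is invertible. By Eq. (4) and the triangle inequality, the standard deviations of $w\cdot y$ under the two shifts have ratio $1+O(1/n)$ for every $w\ne0$. All eigenvalues $\lambda$ of $\Sigma_\Delta^{-1}\Sigma_{\Delta'}$ are thus $1+O(1/n)$. The Kullback–Leibler divergence $\frac12\sum(\lambda-1-\log\lambda)$ is $O(1/n)$, and Pinsker's inequality gives the first claim.

If $\sigma=0$, define $H^*$ on the range of $A_\Delta^*$ by $H^*A^*_\Delta w=(A_{\Delta'}-A_\Delta)^*w$, and set it to zero on the orthogonal complement. By Eq. (10) its adjoint $H$ has norm at most $1/n$, and $A_{\Delta'}=A_\Delta(1+H)$. Take $f'=f+Hf$. ∎

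### A. Two frames

Let $L=2$ and hold $k_2,\dots,k_d$ fixed. As a function of $k_1$, the response $R^w_\Delta$ is a one-dimensional response with complex weights. Apply the second bound of Lemma 2(i), square it, and integrate over the other frequencies. This gives $\|W_1\|\lesssim e^{N\gamma}\|R^w_\Delta\|$. Since also $\|W_1\|\le C|w|$,

$$\tau\|W_1\|\lesssim\|R^w_\Delta\|+\sigma|w|.$$

By Eq. (6), Eq. (10) holds whenever $|\Delta'-\Delta|\le N^{-C}\tau$ with $C$ large. This proves Theorem 1(b).

### B. Many frames

Since $u$ has period one, the change of shifts in Theorem 2(b) moves every sample point $x$ to $x+tu(x)$. Thus

$$R^w_{\Delta'}(k)-R^w_\Delta(k)=\sum_{r\ge1}\frac{(ikt)^r}{r!}\sum_xw_x\,u(x)^re^{ikx}.$$

The warp $u^r$ has degree $mr$, and the moduli of its coefficients sum to at most one. For $|k|\le B$ the inner sum is therefore bounded by $M(B+2\pi mr)$, where $M$ refers to $R^w_\Delta$.

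Concavity and $G(B)=0$ give $G(B+2\pi mr)\le r\gamma_m$. Lemma 2(i), whose constant does not depend on the frequency, now yields

$$\|R^w_{\Delta'}-R^w_\Delta\|\lesssim\left(\exp\!\big(B|t|e^{N\gamma_m}\big)-1\right)\|R^w_\Delta\|.$$

Equation (10) follows for $|t|\le N^{-C}e^{-N\gamma_m}$ with $C$ large. This proves Theorem 2(b) and completes the proof of Theorem 3.

The restriction $B<L\pi$ is necessary for exponential precision. If $d=1$ and $B\ge L\pi$, inverting Eq. (9) and integrating over one period gives $|w|\le C\|R^w_\Delta\|$. Shifts that differ by $c/n$ are then already indistinguishable, by Eq. (6) and Lemma 3.

## V. Super Registration reaches the limit

### A. Excluding wrong shifts

We show that $Q_\Delta$ is small at the true shifts and large at all sufficiently wrong ones.

By Eqs. (4) and (5), $\operatorname{Var}_{\Delta^*}(w\cdot y)\le C\|w\|^2_{\Delta^*}$, so $\mathbb E\,Q_{\Delta^*}\le Cn$. Hence $Q_{\hat\Delta}\le Q_{\Delta^*}\le n^2$ with probability $1-O(1/n)$.

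Let $\mathcal N$ be a maximal $\tau$-separated subset of $\Theta$. By Eqs. (5) and (6), moving $\Delta$ by at most $\tau$ changes $Q_\Delta$ by at most a constant factor. So with probability $1-O(1/n)$,

$$\text{some }\Delta\in\mathcal N\text{ has }\ |\Delta-\hat\Delta|\le\tau\ \text{ and }\ Q_\Delta\le C_0n^2. \tag{11}$$

It remains to exclude the wrong points of $\mathcal N$.

**Lemma 4.** *Fix $q$. If $\|R^w_{\Delta^*}\|\ge\Lambda\|w\|_\Delta$ on a $q$-dimensional space of real weights, then $\mathbb P(Q_\Delta\le C_0n^2)\lesssim\Lambda^{-q}$.*

*Proof.* Choose a basis of this space that is orthonormal for $\|\cdot\|_\Delta$ and diagonalizes the covariance of the data. The $q$ corresponding variables $w\cdot y$ are independent Gaussians, with standard deviations at least $c\Lambda$ by Eq. (4). By Eq. (5), the event requires each to have modulus at most $\sqrt{C_0}\,n$. Each does so with probability at most $Cn/\Lambda$. ∎

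To obtain such a space, we build real weights on frames of side $N-q+1$ and translate them by $0,\dots,q-1$ pixels along the first axis. Shortening the frames changes the exponentials in Lemma 2 only by constant factors. Combining the translates with a real unit vector $p$ gives weights $w_p$. At every shift, their response is the original response multiplied by

$$P(k_1)=\sum_{a<q}p_ae^{iak_1}.$$

To control such factors we use Nazarov's form of Turán's inequality [14]. If $F$ is a sum of at most $r$ exponentials with real frequencies, and $E$ is a subset of positive measure of an interval $U$, then

$$\sup_U|F|\le\left(A|U|/|E|\right)^{r-1}\sup_E|F|,$$

where $A$ is an absolute constant. We take $U=[-L\pi,L\pi]$ and apply this to the sublevel sets of $|F|$. For any fixed $r$ and $C$ it gives

$$|F|\gtrsim\sup_U|F|\quad\text{outside a subset of $U$ of measure at most }N^{-C}. \tag{12}$$

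Note that $1\le\sup_U|P|\le\sqrt q$.

### B. Two frames

Let $\Delta\in\mathcal N$, $\delta=\Delta_1^*-\Delta_1$ and $q=d+1$. Fix $0<\eta\le\min(B,2\pi-B)$ so small that $|k\cdot\delta|\le\pi$ on $[-\eta,0]^d$ for every possible $\delta$.

For each coordinate $\nu$, take the weights of Lemma 2(ii) for the shift $\Delta_{1,\nu}$ and multiply them by $e^{-N\gamma}$. Write their response as $R_\nu=\Phi_\nu-\Psi_\nu$, where $\Phi_\nu$ comes from frame 0 and $-\Psi_\nu$ from frame 1. By Lemma 2(i), $|\Phi_\nu|,|\Psi_\nu|\lesssim1$ everywhere, and $|R_\nu|\lesssim e^{-N\gamma}$ on the band. Moreover,

$$R_\nu(k+2\pi)-R_\nu(k)=(1-e^{2\pi i\Delta_{1,\nu}})\Psi_\nu(k).$$

Lemma 2(ii) with $K=2\pi$ therefore gives $|\Psi_\nu|\gtrsim1$ on a set $E_\nu\subset[-\eta,0]$ of measure $\gtrsim1$.

Taking tensor products within each frame gives real weights of norm $\lesssim1$ with response

$$R_\Delta(k)=\prod_\nu\Phi_\nu(k_\nu)-\prod_\nu\Psi_\nu(k_\nu).$$

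Exchanging one factor at a time shows that $|R_\Delta|\lesssim e^{-N\gamma}$ on $\mathcal B$. Hence $\|w_p\|_\Delta\lesssim\tau$. At the true shift the same weights satisfy

$$R_{\Delta^*}(k)-R_\Delta(k)=(1-e^{ik\cdot\delta})\prod_\nu\Psi_\nu(k_\nu).$$

Suppose $\delta\ne0$. Remove from $\prod E_\nu$ a slab of width $N^{-C}$ around the hyperplane $k\cdot\delta=0$, and the points whose $k_1$ lies in the exceptional set of Eq. (12) for $P$. For large $C$ at least half the measure remains. On what remains, $|P\,(R_{\Delta^*}-R_\Delta)|\gtrsim|\delta|$.

It follows that $\|PR_{\Delta^*}\|\gtrsim|\delta|$ for every unit $p$, provided $|\delta|\ge N^{C_1}\tau$ with $C_1$ large. Lemma 4 then gives

$$\mathbb P(Q_\Delta\le C_0n^2)\le N^{C_2}(\tau/|\delta|)^{d+1}.$$

The points of $\mathcal N$ are $\tau$-separated in $\mathbb R^d$. For $C\ge C_1$, the sum of this bound over those with $|\delta|\ge N^C\tau$ is therefore $O(N^{C_2-C})$. Taking $C$ large and using Eq. (11) proves Theorem 1(a). ∎

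The signal in this proof comes from frequencies near zero, which lie farthest from their aliases. The Cramér–Rao bound, by contrast, gives the most weight to high frequencies.

### C. Many frames

Let $d=1$, $\Delta\in\mathcal N$ and $\delta=\Delta^*-\Delta\in\mathbb R^L$. Write $z^m$ for the vector $(z_l^m)_l$. We separate the harmonics of $\delta$ with the functionals

$$D_b(v)=\sum_l\frac{z_l^{L-1-b}\,v_l}{\prod_{l'\ne l}(z_l-z_{l'})},\qquad 1\le b<L.$$

Lagrange interpolation gives

$$D_b(z^m)=0\quad(b-L<m<b),\qquad D_b(z^b)=1. \tag{13}$$

In particular the $D_b$ are linearly independent.

By counting dimensions, the common kernel of $D_m,\dots,D_{L-m}$ is the span of the $z^r$ with $|r|<m$. The functional $v\mapsto\overline{D_b(\bar v)}$ has the same kernel as $D_{L-b}$, and its coefficients have the same moduli. Thus $|D_b(v)|=|D_{L-b}(v)|$ for real $v$. Since $\Theta$ is compact, we conclude that

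$$\min_{u\text{ of degree }m-1}\ \max_l|\delta_l-u(\Delta_l)|\le C\max_{m\le b\le L/2}|D_b(\delta)|. \tag{14}$$

Equation (13) also shows that at least one of the warps $\sin2\pi mx$ and $\sin^2\pi mx$, evaluated at the shifts, has $|D_m|\ge1/4$. No warp of lower degree can approximate it there. The two parts of Theorem 2 therefore match for every $m$.

The main step is to show that an error in any one harmonic is detected, even though the other harmonics could in principle cancel its effect.

**Lemma 5.** *Fix $q$, an integer $1\le b\le L/2$, and $0<\varepsilon<\gamma_b/3$. Let $R_\Delta$ be the response from Lemma 2(ii) for frames of length $N-q+1$, and let $R_{\Delta^*}$ be the response of the same weights at the true shifts. If*

$$|D_b(\delta)|\ge e^{-N(\gamma_b-3\varepsilon)}, \tag{15}$$

*then $\|PR_{\Delta^*}\|\ge e^{N\varepsilon}$ for every unit $p$ and all large $N$, uniformly in $\Delta$ and $\Delta^*$.*

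*Proof.* **Expansion in aliases.** Put $k_b=\min(B,L\pi-2\pi b)\ge0$, so that $G(k_b+2\pi b)=\gamma_b$. Fix a closed interval $J\subset(-B,k_b)$ of positive length, close enough to $k_b$ that $k+2\pi b>B$ and $G(k+2\pi b)\ge\gamma_b-\varepsilon$ on $J$. Choose it so that no translate $J+2\pi m$ contains $\pm B$ or $\pm L\pi$.

The integers $m$ with $J+2\pi m\subset(-L\pi,L\pi)$ form a set $\mathcal M$ of $L$ consecutive integers, and $b\in\mathcal M$. For all real $k$, expand

$$e^{ik\delta_l}=\sum_{m\in\mathcal M}c_m(k)z_l^m.$$

Each $c_m$ is a sum of at most $L$ exponentials with real frequencies, and $\mu_m:=\sup_U|c_m|\le C$. By Eq. (9),

$$R_{\Delta^*}(k)=\sum_{m\in\mathcal M}c_m(k)R_\Delta(k+2\pi m). \tag{16}$$

This is the alias expansion familiar from timing errors in interleaved sampling [15].

**One term has a large envelope.** Let $F(k)=D_b\big((e^{ik\delta_l})_l\big)$, so that $F'(0)=iD_b(\delta)$. The function $F$ solves $\prod_l(\partial_k-i\delta_l)F=0$. Solutions depend continuously on $\delta$ and on their initial data, and no nonzero solution vanishes on all of $U$. Compactness of the range of $\delta$ and of the unit sphere of initial data therefore gives $|F'(0)|\le C\sup_U|F|$.

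By Eq. (13), $F$ is a combination, with bounded coefficients, of the $c_m$ with $m\ge b$. Hence some $m\ge b$ in $\mathcal M$ has $\mu_m\ge c|D_b(\delta)|$.

Discard the terms with $\mu_m=0$, and define

$$h_m(k)=N^{-1}\log\mu_m+G(k+2\pi m).$$

By Lemma 2(i), the $m$th term of Eq. (16) has modulus $\lesssim e^{Nh_m(k)}$. By Eq. (15), the index just found satisfies $h_m\ge2\varepsilon-o(1)$ throughout $J$.

**One envelope dominates on a subinterval.** The terms for which $J+2\pi m$ lies in the band are $\lesssim1$ on $J$. Consider the other terms, which include the one just found. Their slopes $h_m'(k)=G'(k+2\pi m)$ are pairwise distinct, because $G'$ is odd, and is positive and strictly decreasing on $(B,L\pi)$. By compactness the slopes differ by at least $c$ on $J$.

For any two of these terms, $|h_m-h_{m'}|<\kappa$ can therefore hold only on an interval of length at most $2\kappa/c$. For a small fixed $\kappa>0$, some subinterval $J'\subset J$ of fixed length avoids all these intervals. On $J'$ a single index $m_0$ has $h_{m_0}\ge h_m+\kappa$ for every other out-of-band $m$. It also has $h_{m_0}\ge2\varepsilon-o(1)$.

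**The dominant term attains its envelope.** Apply Lemma 2(ii) to $J'+2\pi m_0$ or to its reflection. It gives a subset of $J'$ of measure $\gtrsim1$ on which

$$|R_\Delta(k+2\pi m_0)|\gtrsim e^{NG(k+2\pi m_0)}.$$

By Eq. (12), after discarding at most half of this subset we also have $|c_{m_0}|\gtrsim\mu_{m_0}$ and $|P|\gtrsim1$. On what remains, the $m_0$ term of Eq. (16) is $\gtrsim e^{Nh_{m_0}}$, and it exceeds the sum of all the others by an exponential factor. Integrating gives $\|PR_{\Delta^*}\|\ge e^{N(2\varepsilon-o(1))}$. ∎

We can now prove Theorem 2(a), for which we may assume $\varepsilon<\gamma_1/3$. Since $\tau\le2e^{-N\gamma}$, Lemma 2 gives $\|w_p\|_\Delta\lesssim1$. By Lemmas 4 and 5, a point of $\mathcal N$ that satisfies Eq. (15) for some $b\le L/2$ has

$$\mathbb P(Q_\Delta\le C_0n^2)\lesssim e^{-Nq\varepsilon}.$$

The set $\mathcal N$ has at most $Ce^{N\gamma(L-1)}$ points. Fix $q>(L-1)\gamma/\varepsilon$. With probability tending to one, all such points are then excluded at once.

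The point $\Delta$ in Eq. (11) therefore violates Eq. (15) for every $b\le L/2$. Since the $\gamma_b$ are nondecreasing, Eq. (14) provides a warp $u$ of degree $m-1$ with

$$\max_l|\Delta^*_l-\Delta_l-u(\Delta_l)|\le Ce^{-N(\gamma_m-3\varepsilon)}.$$

The coefficients of $u$ are bounded, because $\delta$ and the inverse Vandermonde matrix are bounded. Replacing $\Delta$ by $\hat\Delta$ thus costs only $O(\tau)$. As $\varepsilon$ can be taken arbitrarily small, Theorem 2(a) follows. ∎

## VI. Conclusion

The registration of non-periodic images has an inherent error. Finitely many pixels leave enough freedom in a band-limited image to conceal a change of shift exactly. That change is exponentially small in the side of the frame, and SR with a band-limited model attains its exponent. Within this model, a noise-free bias that decays only as a power of the frame size is therefore due to the algorithm. For two frames and $\sigma\to0$, a side of about $\log(1/\sigma)/\gamma$ pixels is necessary and sufficient for an error of order $\sigma$, up to logarithmic factors.

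Additional frames raise the exponent, although the Cramér–Rao analysis of [5] finds no gain from them at low noise. At the Nyquist frequency, a third frame more than doubles the number of recoverable digits. The limit is set by the distortion $x\mapsto x+t\sin(2\pi x+\theta)$, which has the same period as the bias curves seen in practice.

Several questions remain open. We have not determined the powers of $N$ in Theorem 1, and Theorem 2 is limited to one dimension and very small noise. Our estimator assumes an exact, known band limit, and reaching its precision requires global minimization in high-precision arithmetic. The most natural next problem is the exponent for three or more frames in two dimensions, where the sample points no longer reduce to a one-dimensional grid.
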